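# A short proof of asymptotic normality in the spectral calibration of exponential Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Söhl proved joint asymptotic normality of the spectral estimators of a finite activity Lévy triplet from option prices observed in Gaussian white noise. We give a short, self-contained proof for both zero and positive volatility, under his conditions on the noise, the smoothness and the cut-off value. A power series replaces the entropy bound, and one substitution for each case replaces the covariance analysis. One sign in the original limit law has to be corrected.

## 1 Introduction

A model calibrated to noisy option prices inherits an error from the data. To state how large this error may be, one needs the distribution of the estimators. In nonparametric models this is a delicate question, because calibration is a nonlinear and ill-posed inverse problem.

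The model studied here is a risk-neutral stock price
$$S_t=Se^{rt+X_t},\qquad t\ge 0, \tag{1.1}$$
where $X$ is a Lévy process of finite activity. Cont and Tankov [3] calibrated it by penalized least squares. Belomestny and Reiß [1] introduced spectral estimators and determined their rates. Söhl [7] proved that these estimators are jointly asymptotically normal and derived confidence sets. He works in the Gaussian white noise model, with a moment condition and mild regularity for the noise level, a smooth jump density, and a cut-off value that undersmooths but does not grow too fast. His proof, the only one we know of, uses Dudley's entropy theorem, an approximate identity argument for zero volatility, and the asymptotics of double covariance integrals for positive volatility.

We prove Theorems 1–3 of [7] in the same setting without these three ingredients.

- The logarithm in the estimator can be linearized as soon as the supremum of the noise over unit intervals is bounded in mean square. This bound follows from the exponential series. Adding up over the intervals gives exactly the conditions on the cut-off value that the theorems assume.
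- For zero volatility the linearized errors are real Wiener integrals whose kernels converge in $L^2$ after rescaling. One formula gives all limiting covariances.
- For positive volatility every linearized error is asymptotically a linear function of one complex Gaussian variable, the noise at the cut-off frequency. No covariance between errors has to be computed.

The limit of the intensity estimator has the wrong sign in [7, Theorem 1], and we prove the corrected statement. For positive volatility, the order condition of [7] forces the weight functions to vanish at the cut-off, which makes the limit in [7, Theorem 3] degenerate. Our proof covers that case and, with slightly more undersmoothing, weights with a nondegenerate limit. Both points are explained in Section 3.2.

Several ideas come from earlier work. The decomposition into linear term, quadratic remainder and approximation error is that of [1, 7], and so is the bound on the approximation error. The rescaled covariance integral is also the starting point of [7, Lemma 1]. Söhl and Trabs [8] used real Wiener integrals to compute finite sample variances. Taking the limit under such an integral is the usual argument for kernel estimators, see Fan [4]. The reduction to the cut-off frequency, with the substitution we use, is due to van Es and Uh [9, Lemmas 2.1 and 2.9] in supersmooth deconvolution, and the dominance of this frequency is pointed out in [7]. Cutting a spectrum into blocks to obtain continuity is classical for random Fourier series, see Kahane [5].

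Section 2 fixes the model and the estimators. Section 3 states the theorems and deduces them from four lemmas. Confidence intervals follow in Section 4, and Section 5 concludes. The lemmas are proved in Section 6.

## 2 The model and the estimators

### 2.1 The model

Let $X$ have volatility $\sigma\ge0$, drift $\gamma$ and Lévy density $\nu$, with $\lambda:=\int\nu<\infty$, and let $e^{X_t}$ be a martingale. Then $\mu(x):=e^x\nu(x)$ is integrable. For a fixed maturity $T>0$ the option function is
$$\mathcal O(x):=\mathbb E(e^{X_T}-e^x)^+\quad (x\ge0),\qquad \mathcal O(x):=\mathbb E(e^x-e^{X_T})^+\quad(x<0).$$
We write $\mathcal Ff(v):=\int e^{ivx}f(x)\,dx$ and take $\mathcal O$ to be integrable, so that $\mathcal{FO}$ is defined. The pricing formula of Carr and Madan [2] and the Lévy–Khintchine formula state that
$$\varphi(v):=1+iv(1+iv)\mathcal{FO}(v)=e^{T\psi(v)},\qquad \psi:=P+\mathcal F\mu, \tag{2.1}$$
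where $\psi(0)=0$ and
$$P(v):=-\tfrac12\sigma^2v^2+i(\sigma^2+\gamma)v+\big(\tfrac12\sigma^2+\gamma-\lambda\big).$$

We observe $dZ_n(y)=\mathcal O(y)\,dy+\epsilon_n\rho(y)\,dW(y)$, with a two-sided Brownian motion $W$ and $\epsilon_n>0$. As in [7], the real function $\rho$ is assumed throughout to satisfy
$$\int(1+|y|)^p\rho(y)^2\,dy<\infty\quad\text{for some }p>1. \tag{2.2}$$

### 2.2 The estimation method

The empirical version of $\varphi$ is
$$\varphi_n(v):=1+iv(1+iv)\int e^{ivy}\,dZ_n(y).$$
We use its continuous version, which exists by Proposition 1 below. Given a cut-off value $U=U_n$, let $T\psi_n$ be the continuous logarithm of $\varphi_n\max(1,\kappa/|\varphi_n|)$ on $[-U,U]$ with $\psi_n(0)=0$. The trimming level $\kappa$ may be any continuous even function with $0<\kappa\le|\varphi|/2$, such as the one in [1, 7]. If $\varphi_n$ has a zero in $[-U,U]$, we put $\psi_n:=0$; this convention plays no role in the limit. The functions $\psi$ and $\psi_n$ are *Hermitian*, that is, they satisfy $f(-v)=\overline{f(v)}$.

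The weight functions $w_\sigma,w_\gamma,w_\lambda,w_\mu$ are real, bounded, measurable and zero outside $[-1,1]$. The function $w_\gamma$ is odd, the others are even, and
$$\int-\tfrac{u^2}2w_\sigma=\int uw_\gamma=\int w_\lambda=1,\qquad \int w_\sigma=\int u^2w_\lambda=0. \tag{2.3}$$
The estimators of [1, 7] are
$$
\begin{aligned}
\hat\sigma^2&:=U^{-2}\int\operatorname{Re}\psi_n(Uu)\,w_\sigma(u)\,du,\\
\hat\gamma&:=-\hat\sigma^2+U^{-1}\int\operatorname{Im}\psi_n(Uu)\,w_\gamma(u)\,du,\\
\hat\lambda&:=\tfrac12\hat\sigma^2+\hat\gamma-\int\operatorname{Re}\psi_n(Uu)\,w_\lambda(u)\,du,\\
\hat\mu(x)&:=\frac U{2\pi}\int(\psi_n-\hat P)(Uu)\,w_\mu(u)e^{-iUux}\,du,
\end{aligned}\tag{2.4}
$$
where $\hat P$ is $P$ with the estimated parameters. We write $\Delta\hat\gamma:=\hat\gamma-\gamma$, $\Delta\psi_n:=\psi_n-\psi$, and so on.

The approximation errors are controlled by the following condition, in which $q\in\{1,2\}$.

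**Condition $(S_q)$.** For an integer $s\ge1$, the weak derivatives $\mu,\mu',\dots,\mu^{(s)}$ lie in $L^2(\mathbb R)$, the derivative $\mu^{(s)}$ is bounded, and
$$\mathcal F[g(u)/u^s]\in L^q(\mathbb R)\qquad\text{for }g=w_\sigma,\ w_\gamma,\ w_\lambda,\ 1-w_\mu. \tag{2.5}$$

The smoothness class and the order condition of [7] imply $(S_1)$. Under $(S_1)$ the four functions $g(u)/u^s$ are almost everywhere equal to bounded continuous functions, and we then take the weights to be continuous. We also take the continuous version of $\mu$.

## 3 Asymptotic normality

### 3.1 The main results

Throughout, $U=U_n\to\infty$. In Theorems 1 and 3 of [7] this is implied by the two conditions on the cut-off value. We write $\lesssim$ for an inequality that holds for large $n$ up to a constant factor. Put
$$b:=\tfrac12T\sigma^2,\qquad\theta:=T(\sigma^2+\gamma),\qquad c:=T^{-1}e^{T(\lambda-\gamma-\sigma^2/2)}.$$
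The scale $a_n$ of the errors, and the quantity $\eta_n$ that has to be small, are
$$
\begin{aligned}
a_n&:=\epsilon_nU^{3/2},&\eta_n&:=\epsilon_nU^{5/2}&&\text{if }\sigma=0,\\
a_n&:=\epsilon_ne^{bU^2},&\eta_n&:=\epsilon_nU^2e^{bU^2}&&\text{if }\sigma>0.
\end{aligned}
$$

By (2.1) the linearization of $\Delta\psi_n(Uu)$ is
$$\mathcal L_n(u):=\frac1T\Big(\frac{\varphi_n(Uu)}{\varphi(Uu)}-1\Big)=-c\,\epsilon_nU^2\,h_U(u)\,e^{bU^2u^2}\,Y(Uu), \tag{3.1}$$
where
$$Y(v):=\int e^{iv(y-\theta)}\rho(y)\,dW(y),\qquad h_U(u):=(u^2-iu/U)\,e^{-T\mathcal F\mu(Uu)}.$$
Both $Y$ and $h_U$ are Hermitian. Since $\mathcal F\mu$ is bounded and vanishes at infinity,
$$h_U(u)\to u^2\quad\text{uniformly on }[-1,1]. \tag{3.2}$$
The following is all we need to know about the paths of $Y$.

**Proposition 1.** *Under (2.2), $Y$ has a continuous version, and*
$$\sup_{v\in\mathbb R}\ \mathbb E\Big[\sup_{0\le t\le1}|Y(v+t)|^2\Big]<\infty .$$

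For bounded measurable $f:(0,1]\to\mathbb C$ and $x\in\mathbb R$, define the stochastic error
$$D_n(f,x):=2\operatorname{Re}\int_0^1\Delta\psi_n(Uu)f(u)e^{-iUux}\,du=\int_{-1}^1\Delta\psi_n(Uu)f(u)e^{-iUux}\,du.$$
Here and below $f$ is extended to a Hermitian function vanishing outside $[-1,1]$. The linearized stochastic error $\Lambda_n(f,x)$ is the same expression with $\mathcal L_n(u)$ in place of $\Delta\psi_n(Uu)$. The weight that belongs to $\hat\mu(0)$ is
$$w_0:=w_\mu+\tfrac12w_\sigma\int v^2w_\mu(v)\,dv-w_\lambda\int w_\mu(v)\,dv.$$

We begin with zero volatility.

**Theorem 1.** *Let $\sigma=0$, and assume (2.2) and $(S_1)$. Let $x_1,\dots,x_m$ be distinct and nonzero. Let $\rho\in L^\infty(\mathbb R)$ be continuous at $T\gamma,x_1+T\gamma,\dots,x_m+T\gamma$. If $\epsilon_nU^{5/2}\to0$ and $\epsilon_nU^{s+5/2}\to\infty$, then*
$$
\frac1{\epsilon_n}
\begin{pmatrix}
U^{1/2}\Delta\hat\sigma^2\\ U^{-1/2}\Delta\hat\gamma\\ U^{-3/2}\Delta\hat\lambda\\ U^{-5/2}\Delta\hat\mu(0)\\ \big(U^{-5/2}\Delta\hat\mu(x_j)\big)_{j\le m}
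\end{pmatrix}
\xrightarrow{d}
\begin{pmatrix}
d(0)\int_0^1u^2w_\sigma\,dB_0\\ d(0)\int_0^1u^2w_\gamma\,d\tilde B_0\\ -d(0)\int_0^1u^2w_\lambda\,dB_0\\ \frac{d(0)}{2\pi}\int_0^1u^2w_0\,dB_0\\ \big(\frac{d(x_j)}{2\pi}\int_0^1u^2w_\mu\,dB_j\big)_{j\le m}
\end{pmatrix},
$$
*where $\tilde B_0,B_0,\dots,B_m$ are independent Brownian motions and $d(x):=2\sqrt\pi\,c\,\rho(x+T\gamma)$.*

*Proof.* Consider the pairs
$$(f,x)=(w_\sigma,0),\quad(-iw_\gamma,0),\quad(-w_\lambda,0),\quad\big(\tfrac{w_0}{2\pi},0\big),\quad\big(\tfrac{w_\mu}{2\pi},x_j\big). \tag{3.3}$$
By Lemma 1, the variables $\Lambda_n(f,x)/a_n$ converge jointly to a centered normal vector with the same covariances as the stated limit. By Lemma 3, so do the variables $D_n(f,x)/a_n$. By Lemma 4, these differ from the left-hand side by $o_{\mathbb P}(1)$. ∎

For $\sigma>0$ and $\|\rho\|_2>0$ we define, as in [7], a constant $d$ and real random variables $W_n,V_n$ by
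$$d:=\sqrt2\,\|\rho\|_2\,\frac c{2b},\qquad W_n+iV_n:=\frac2d\int_0^1\mathcal L_n(u)\,du.$$
The next theorem concerns only the stochastic errors and needs no smoothness.

**Theorem 2.** *Let $\sigma>0$ and $\|\rho\|_2>0$, and assume (2.2). Let $U\to\infty$ and $\epsilon_nU^2e^{T\sigma^2U^2/2}\to0$. Then $(W_n,V_n)/a_n\xrightarrow{d}N(0,I_2)$. For every $x\in\mathbb R$ and every bounded measurable $f:(0,1]\to\mathbb C$ that is continuous at one,*
$$D_n(f,x)=d\operatorname{Re}\big(f(1)e^{-iUx}(W_n+iV_n)\big)+o_{\mathbb P}(a_n). \tag{3.4}$$

*Proof.* Lemma 2 with $f=1$ and $x=0$ gives
$$\frac{W_n+iV_n}{a_n}=-\frac{\sqrt2\,Y(U)}{\|\rho\|_2}+o_{\mathbb P}(1).$$
The variable $Y(U)$ is a centered Gaussian vector in $\mathbb C=\mathbb R^2$. It satisfies $\mathbb E|Y(U)|^2=\|\rho\|_2^2$, and $|\mathbb E[Y(U)^2]|=|\mathcal F[\rho^2](2U)|\to0$ by the Riemann–Lebesgue lemma. Its covariance matrix therefore tends to $\|\rho\|_2^2I_2/2$, which proves the first claim. Comparing the display with Lemma 2 for general $(f,x)$ gives (3.4) for $\Lambda_n$, and Lemma 3 transfers it to $D_n$. ∎

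The four lines of [7, Theorem 2] are the cases $(w_\sigma,0)$, $(-iw_\gamma,0)$, $(w_\lambda,0)$ and $(w_\mu/2\pi,x)$ of (3.4).

**Theorem 3.** *In addition to the assumptions of Theorem 2, let $(S_q)$ hold for $q=1$ or $q=2$, and let the weights be left-continuous at one, which is automatic for $q=1$. If $\epsilon_nU^{s+1/q}e^{T\sigma^2U^2/2}\to\infty$, then for every $x\ne0$*
$$
\frac1{\epsilon_ne^{T\sigma^2U^2/2}}
\begin{pmatrix}
U^2\Delta\hat\sigma^2-d\,w_\sigma(1)W_n\\
U\Delta\hat\gamma-d\,w_\gamma(1)V_n\\
\Delta\hat\lambda+d\,w_\lambda(1)W_n\\
U^{-1}\Delta\hat\mu(0)-\frac d{2\pi}w_0(1)W_n\\
U^{-1}\Delta\hat\mu(x)-\frac d{2\pi}w_\mu(1)\big(\cos(Ux)W_n+\sin(Ux)V_n\big)
\end{pmatrix}\xrightarrow{\mathbb P}0 .
$$

*Proof.* By Theorem 2 the stochastic errors are $O_{\mathbb P}(a_n)$, so Lemma 4 applies. Insert (3.4) into its conclusion. ∎

### 3.2 Discussion of the results

The hypotheses of [7] imply ours, with $q=1$. For $\sigma=0$ it is assumed there that $\mathcal F[\rho^2]\in L^1$, which makes $\rho$ bounded. For $\sigma>0$ we need neither boundedness of $\rho$ nor Riemann integrability of the weights. The moment bounds of [7, Proposition 1] are stronger than those proved here, but the theorems do not require them.

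The third component of the limit in [7, Theorem 1] is printed with a plus sign. The minus sign comes from the definition of $\hat\lambda$ in (2.4), and it is present in the error decomposition in [7]. It matters for the joint law: the limiting covariance of the first and third components is
$$-d(0)^2\int_0^1u^4w_\sigma w_\lambda\,du.$$
This integral is nonzero for some admissible weights. Indeed, one may add to $w_\lambda$ any smooth even function with compact support in $\{0<|u|<1\}$ that is orthogonal to $1$ and $u^2$, and $u^4w_\sigma$ is not in the span of $1$ and $u^2$ on $(0,1)$. The marginal laws and the confidence sets of [7] are not affected.

Under $(S_1)$ the weights are continuous on $\mathbb R$ and vanish outside $[-1,1]$, so they vanish at one. Theorem 3 with $q=1$ is therefore exactly [7, Theorem 3], whichever sign is written in the third line, and it says that the scaled errors tend to zero. The case $q=2$ allows nonzero values at one. For example, one can take $w_\mu=\mathbf 1_{[-1,1]}$ and, for the other weights, polynomials on $[-1,1]$ that are divisible by $u^s$. For both values of $q$, the two conditions on $U$ are compatible if and only if $s\ge2$.

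## 4 Applications

The same proof gives confidence intervals with uniform coverage. We treat $\sigma$ and $\rho$ as known. To the parameters $\vartheta=\gamma,\lambda,\mu(0),\mu(x)$, with $x\neq0$, attach respectively
$$(k,w,\xi)=(-1,w_\gamma,0),\quad(0,w_\lambda,0),\quad\big(1,\tfrac{w_0}{2\pi},0\big),\quad\big(1,\tfrac{w_\mu}{2\pi},x\big).$$
Let $\tau:=d(\xi)\big(\int_0^1u^4w^2\big)^{1/2}$ if $\sigma=0$, and $\tau:=d\,|w(1)|$ if $\sigma>0$. Let $\hat\tau$ be the same expression with $\hat\gamma,\hat\lambda$ in place of $\gamma,\lambda$. With $z$ the standard normal $(1-\alpha/2)$-quantile, put
$$J_n:=[\hat\vartheta-z\hat\tau a_nU^k,\ \hat\vartheta+z\hat\tau a_nU^k].$$

Let $\mathcal H$ be a class of triplets as in Section 2 with the same $\sigma$. Suppose that $|\gamma|$, $\lambda$, $\|\mu^{(s)}\|_2$ and $\|\mu^{(s)}\|_\infty$ are bounded on $\mathcal H$, and that all $|\mathcal F\mu|$ lie below one bounded function vanishing at infinity.

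**Corollary.** *If $\sigma=0$, let the assumptions of Theorem 1 hold on $\mathcal H$, with $\rho$ continuous and positive. If $\sigma>0$, let those of Theorem 3 hold on $\mathcal H$, with $q=2$ and $w(1)\ne0$. Then $\mathbb P(\vartheta\in J_n)\to1-\alpha$ uniformly over $\mathcal H$.*

*Proof.* It suffices to treat a sequence of triplets, one for each $n$, along which $\gamma$, $\lambda$ and $e^{iU\xi}$ converge. The triplet enters the estimates of Section 6 only through $c$, $\theta$, the convergence (3.2) and the norms of $\mu^{(s)}$. Now $c$ and $\theta$ converge, (3.2) is uniform over $\mathcal H$, and the norms are bounded. Since $\rho$ is continuous when $\sigma=0$, the theorems hold along the sequence with the limiting constants.

The limit $\tau_\infty$ of $\tau$ is positive. For $\sigma=0$ this follows from (2.3) and from $w_\mu(0)=w_0(0)=1$, a consequence of $(S_1)$. Thus $\Delta\hat\vartheta/(a_nU^k)\xrightarrow{d}N(0,\tau_\infty^2)$. Since $a_n\to0$, the errors $\Delta\hat\gamma$ and $\Delta\hat\lambda$ tend to zero in probability, so $\hat\tau\to\tau_\infty$ in probability. Slutsky's lemma gives the claim. ∎

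## 5 Conclusion

In the white noise model, the limit theory of the spectral estimators can be read off from the factorization (3.1). For zero volatility the errors localize in space, at the points $x+T\gamma$. For positive volatility they localize in frequency, at the cut-off value. In both cases second moments suffice to remove the nonlinearity. We have not treated discrete regression observations, for which [7] appeals to asymptotic equivalence.

## 6 Auxiliary results and remaining proofs

### 6.1 Proof of Proposition 1

The factor $e^{-iv\theta}$ affects neither continuity nor the modulus, so let $\theta=0$. Put $\rho_j:=\|\rho\|_{L^2[j,j+1]}$ for $j\in\mathbb Z$. By the Cauchy–Schwarz inequality and (2.2),
$$\Big(\sum_j\rho_j\Big)^2\le\sum_j(1+|j|)^{-p}\sum_j(1+|j|)^p\rho_j^2<\infty .$$
Fix $v$, and expand $e^{it(y-j)}$ into its power series for $y\in[j,j+1)$. For each $t\in[0,1]$ this gives
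$$Y(v+t)=\sum_{j\in\mathbb Z}\sum_{k\ge0}e^{ijt}\frac{(it)^k}{k!}\,\zeta_{jk},\qquad \zeta_{jk}:=\int_j^{j+1}(y-j)^ke^{ivy}\rho(y)\,dW(y).$$
The series converges absolutely in $L^2(\mathbb P)$, because $\|\zeta_{jk}\|_{L^2(\mathbb P)}\le\rho_j$. It is majorized termwise, for all $t\in[0,1]$, by $M:=\sum_{j,k}|\zeta_{jk}|/k!$, and
$$\|M\|_{L^2(\mathbb P)}\le e\sum_j\rho_j .$$
Hence it almost surely converges uniformly to a continuous function bounded by $M$. Joining these functions for $v\in\mathbb Z$ gives a continuous version of $Y$. For every real $v$, this version almost surely coincides with the series on $[v,v+1]$, since both are continuous. The bound on $M$ does not depend on $v$. ∎

### 6.2 The linearized stochastic errors

**Lemma 1.** *Let $\sigma=0$ and $\rho\in L^\infty(\mathbb R)$. Take finitely many pairs $(f_j,x_j)$, with $f_j$ bounded and measurable and $\rho$ continuous at $x_j+T\gamma$. Then the variables $\Lambda_n(f_j,x_j)/a_n$ converge jointly in distribution to a centered normal vector with covariances*
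$$\mathbf 1_{\{x_j=x_k\}}\,d(x_j)^2\int_0^1u^4\operatorname{Re}(f_j\overline{f_k})\,du .$$

*Proof.* Put $K_{j,U}:=\mathcal F[h_Uf_j]$. This function is real, because $h_Uf_j$ is Hermitian. The Wiener integral is a bounded linear map from $L^2(\mathbb R)$ to $L^2(\mathbb P)$ and so commutes with the integration in $u$. By (3.1),
$$\frac{\Lambda_n(f_j,x_j)}{a_n}=-c\sqrt U\int K_{j,U}\big(U(y-\theta-x_j)\big)\rho(y)\,dW(y).$$
These variables are centered and jointly normal, so it suffices to find the limits of their covariances. After the substitution $z=U(y-\theta-x_j)$, the covariances are
$$c^2\int K_{j,U}(z)\,\rho(\theta+x_j+z/U)^2\;K_{k,U}\big(z+U(x_j-x_k)\big)\,dz .$$

By (3.2) and Plancherel's theorem, $K_{j,U}\to K_j:=\mathcal F[u^2f_j]$ in $L^2$. Since $\rho$ is bounded and continuous at $\theta+x_j$, dominated convergence then gives
$$K_{j,U}\,\rho(\theta+x_j+\cdot/U)^2\to\rho(\theta+x_j)^2K_j\quad\text{in }L^2.$$
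By the Cauchy–Schwarz inequality, the covariance therefore differs by $o(1)$ from
$$c^2\rho(\theta+x_j)^2\int K_j(z)K_k\big(z+U(x_j-x_k)\big)\,dz=\frac{d(x_j)^2}2\int_{-1}^1u^4f_j\overline{f_k}\,e^{-iUu(x_j-x_k)}\,du .$$
If $x_j=x_k$, this is the stated value. Otherwise it tends to zero by the Riemann–Lebesgue lemma. ∎

**Lemma 2.** *Let $\sigma>0$ and $x\in\mathbb R$, and let $f:(0,1]\to\mathbb C$ be bounded, measurable and continuous at one. Then*
$$\frac1{a_n}\int_0^1\mathcal L_n(u)f(u)e^{-iUux}\,du+\frac c{2b}f(1)e^{-iUx}\,Y(U)\to0\quad\text{in }L^2(\mathbb P).$$

*Proof.* Insert (3.1) and substitute $u=u_t:=1-t/U^2$. The first term becomes
$$-c\,e^{-iUx}\int_0^\infty G_U(t)\,Y(U-t/U)\,dt,$$
where
$$G_U(t):=\mathbf 1_{\{t<U^2\}}\,h_U(u_t)f(u_t)\,e^{itx/U}e^{-bt(1+u_t)}.$$
By (3.2), $|G_U(t)|\lesssim e^{-bt}$ and $G_U(t)\to f(1)e^{-2bt}$ for every $t$. Moreover,
$$\omega(\delta)^2:=\mathbb E|Y(U-\delta)-Y(U)|^2=\int|e^{-i\delta(y-\theta)}-1|^2\rho(y)^2\,dy$$
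does not depend on $U$, is bounded, and tends to zero as $\delta\to0$. Write $1/(2b)=\int_0^\infty e^{-2bt}\,dt$. By Minkowski's inequality, the $L^2(\mathbb P)$-norm in question is at most
$$c\int_0^\infty\Big(|G_U(t)|\,\omega(t/U)+\big|G_U(t)-f(1)e^{-2bt}\big|\,\|\rho\|_2\Big)\,dt .$$
This tends to zero by dominated convergence. ∎

### 6.3 The remainder term

**Lemma 3.** *Let $\sigma\ge0$ and $\eta_n\to0$. Then $D_n(f,x)=\Lambda_n(f,x)+o_{\mathbb P}(a_n)$ for every bounded measurable $f$ and every $x$.*

*Proof.* For $0\le u\le1$ we have $u^2\le u$, so (3.1) and (3.2) give
$$|\mathcal L_n(u)|^2\lesssim\epsilon_n^2U^4e^{2bU^2u}\,|Y(Uu)|^2 .$$
Cover $[0,U]$ by the intervals $[U-k-1,U-k]$ with integers $0\le k<U$, and bound the supremum by the sum of the suprema over these intervals. Proposition 1 yields
$$\mathbb E\sup_{0\le u\le1}|\mathcal L_n(u)|^2\lesssim\epsilon_n^2U^4\sum_{0\le k<U}e^{2bU(U-k)}\lesssim\eta_n^2, \tag{6.1}$$
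since the sum is $O(U)$ for $b=0$ and $O(e^{2bU^2})$ for $b>0$. In both cases we also have
$$\mathbb E\int_0^1|\mathcal L_n(u)|^2\,du\lesssim\epsilon_n^2U^4\int_0^1e^{2bU^2u}\,du\lesssim a_n\eta_n. \tag{6.2}$$

By (6.1) and symmetry, the event $\{\sup_{|u|\le1}|T\mathcal L_n(u)|\le1/2\}$ has probability tending to one. On this event $|\varphi_n|\ge|\varphi|/2\ge\kappa$ on $[-U,U]$, so nothing is trimmed. Since $\mathcal L_n(0)=0$, uniqueness of continuous logarithms gives
$$T\Delta\psi_n(Uu)=\operatorname{Log}\big(1+T\mathcal L_n(u)\big)$$
with the principal branch. Now $|\operatorname{Log}(1+z)-z|\le|z|^2$ for $|z|\le1/2$. Hence, on the same event,
$$|D_n(f,x)-\Lambda_n(f,x)|\le2T\|f\|_\infty\int_0^1|\mathcal L_n(u)|^2\,du .$$
The right-hand side is $o_{\mathbb P}(a_n)$ by (6.2) and Markov's inequality. ∎

### 6.4 The approximation errors

**Lemma 4.** *Assume $(S_q)$ and $a_nU^{s+1/q}\to\infty$. Suppose that $D_n(f,0)=O_{\mathbb P}(a_n)$ for $f=w_\sigma,-iw_\gamma,w_\lambda$. Then, for $x\neq0$,*
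$$
\begin{pmatrix}U^2\Delta\hat\sigma^2\\ U\Delta\hat\gamma\\ \Delta\hat\lambda\\ U^{-1}\Delta\hat\mu(0)\\ U^{-1}\Delta\hat\mu(x)\end{pmatrix}
=\begin{pmatrix}D_n(w_\sigma,0)\\ D_n(-iw_\gamma,0)\\ D_n(-w_\lambda,0)\\ D_n(w_0/2\pi,0)\\ D_n(w_\mu/2\pi,x)\end{pmatrix}+o_{\mathbb P}(a_n).
$$

*Proof.* For $g$ as in (2.5) and any $x\in\mathbb R$, put
$$\beta(g,x):=\int_{\mathbb R}\mathcal F\mu(Uu)\,g(u)\,e^{-iUux}\,du.$$
We have $\mathcal F\mu^{(s)}(v)=(-iv)^s\mathcal F\mu(v)$, and $g/u^s\in L^2$ for both values of $q$. Parseval's identity and Hölder's inequality with $1/q+1/q'=1$ give
$$
\begin{aligned}
|\beta(g,x)|&=U^{-s}\Big|\int\mu^{(s)}(y)\,\mathcal F[g/u^s]\big(U(y-x)\big)\,dy\Big|\\
&\le U^{-s-1/q}\,\|\mu^{(s)}\|_{q'}\,\|\mathcal F[g/u^s]\|_q=o(a_n).
\end{aligned}
$$

Write $(\hat P-P)(Uu)=-\tfrac12A_2u^2+iA_1u+A_0$ with real coefficients. By the definition of $P$,
$$U^2\Delta\hat\sigma^2=A_2,\qquad U\Delta\hat\gamma=A_1-\frac{A_2}U,\qquad\Delta\hat\lambda=-A_0+\frac{A_1}U-\frac{A_2}{2U^2}.$$
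Insert $\psi_n=P+\mathcal F\mu+\Delta\psi_n$ into (2.4) and use (2.3). This shows that $A_2$, $A_1$ and $A_0$ equal $D_n(f,0)+\beta(f,0)$ for $f=w_\sigma$, $-iw_\gamma$ and $w_\lambda$, respectively. In particular they are $O_{\mathbb P}(a_n)$, and the first three lines follow.

Since $\mu,\mu'\in L^2$, the transform $\mathcal F\mu$ is integrable. Fourier inversion and (2.4) give, for all $x$,
$$\frac{2\pi}U\Delta\hat\mu(x)=D_n(w_\mu,x)-\beta(1-w_\mu,x)+\int\big(\tfrac12A_2u^2-iA_1u-A_0\big)w_\mu(u)e^{-iUux}\,du .$$
For $x\ne0$ the last integral is $o_{\mathbb P}(a_n)$ by the Riemann–Lebesgue lemma. For $x=0$, since $w_\mu$ is even, it equals
$$\tfrac12A_2\int u^2w_\mu-A_0\int w_\mu=D_n(w_0-w_\mu,0)+o(a_n).$$
This proves the last two lines. ∎

## References

Numbered statements in [7] and [9] refer to the arXiv versions.

[1] D. Belomestny and M. Reiß. Spectral calibration of exponential Lévy models. *Finance Stoch.* 10 (2006), 449–474.

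[2] P. Carr and D. Madan. Option valuation using the fast Fourier transform. *J. Comput. Finance* 2 (1999), 61–73.

[3] R. Cont and P. Tankov. Non-parametric calibration of jump-diffusion option pricing models. *J. Comput. Finance* 7 (2004), 1–49.

[4] J. Fan. Asymptotic normality for deconvolution kernel density estimators. *Sankhyā Ser. A* 53 (1991), 97–110.

[5] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[6] J. Söhl. Polar sets of anisotropic Gaussian random fields. arXiv:1208.0721. (Contains the earlier proof that $Y$ has a continuous version under (2.2).)

[7] J. Söhl. Confidence sets in nonparametric calibration of exponential Lévy models. *Finance Stoch.* 18 (2014), 617–649. arXiv:1202.6611.

[8] J. Söhl and M. Trabs. Option calibration of exponential Lévy models: confidence intervals and empirical results. *J. Comput. Finance* 18 (2014), 91–119. arXiv:1202.5983.

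[9] A. J. van Es and H.-W. Uh. Asymptotic normality of kernel-type deconvolution estimators. *Scand. J. Statist.* 32 (2005), 467–483. arXiv:math/0112032.
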